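# How many radial evaluations determine the largest slice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meroni, Miller and Velasco estimate the intersection body and the largest central slice of a starbody from evaluations of its radial function. We determine the best possible error after $N$ exact evaluations, up to constants, in every fixed dimension $n\ge3$ and for bodies with fixed inner and outer radii. For Lipschitz starbodies it is $N^{-1/(n-1)}$ for deterministic algorithms and $N^{-n/(2n-2)}\sqrt{\log N}$ for randomized ones. For convex bodies, adaptivity and randomization lead to four different exponents, and we find the exact order in each case. All lower bounds already hold for the volume of the largest slice, and all upper bounds hold for the whole intersection body. Only evaluations are counted, not arithmetic operations.

## 1. Introduction

Let $L\subseteq\mathbb R^n$ be a starbody with radial function $\rho_L$ and gauge function $\gamma_L=1/\rho_L$. Its intersection body $IL$ and the volume of its largest central slice are given by
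$$\rho_{IL}(u)=\operatorname{vol}_{n-1}(L\cap u^\perp),\qquad \operatorname{ms}(L)=\max_{u\in S^{n-1}}\rho_{IL}(u).$$
Meroni, Miller and Velasco [MMV25] approximate both from a black box for $\rho_L$. They evaluate it at the nodes of a quadrature rule and build a polystar body, whose radial or gauge function is a polynomial of degree $d$. Their approximation rate is $O(1/d)$ and their rules have at least a constant times $d^{n-1}$ nodes. In terms of the number $N$ of evaluations, this guarantees at best $O(N^{-1/(n-1)})$.

They also show that $1/d$ is the optimal rate for approximating $\rho_L$ by polynomials. That lower bound does not cover slices, and it leaves two questions.

1. *How accurately can any method compute $\operatorname{ms}(L)$ from $N$ evaluations?* A single number might be much cheaper than the body.
2. *What is gained from convexity, from adaptive nodes, or from random nodes?* The quadrature method uses none of these.

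We answer both. Fix $n\geq3$ and $0<r<R$. Let $\mathcal L$ be the class of starbodies $L\subseteq B_R(0)$ which are starshaped with respect to every point of $B_r(0)$. This is the class in [MMV25, Theorem 1.1(3)]. Let $\mathcal K\subseteq\mathcal L$ consist of its convex members.

The *optimal error* is the infimum, over algorithms making at most $N$ exact evaluations of $\rho_L$, of the worst-case expected error (see Section 2.2). The symbol $\asymp$ denotes equality up to positive constants depending only on $n,r,R$, for all $N\ge2$.

**Theorem 1.1.** On the class $\mathcal L$, the optimal error $\mathcal E_N$ for computing $\operatorname{ms}(L)$ satisfies the following, whether or not adaptive nodes are allowed:

1. (*Deterministic*) $\mathcal E_N\asymp N^{-\frac1{n-1}}$.
2. (*Randomized*) $\mathcal E_N\asymp N^{-\frac{n}{2(n-1)}}\sqrt{\log N}$.

The same orders hold for computing $\rho_{IL}$ in the supremum norm.

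Thus the rate associated with polystar approximation is optimal among deterministic methods. Random nodes achieve an error $o(N^{-1/2})$ in every fixed dimension. For convex bodies, even nodes fixed in advance do better than $N^{-1/(n-1)}$.

**Theorem 1.2.** On the class $\mathcal K$, the optimal error $\mathcal E_N$ for computing $\operatorname{ms}(L)$ satisfies:

1. (*Deterministic, nonadaptive*) $\mathcal E_N\asymp N^{-\frac2n}$.
2. (*Deterministic, adaptive*) $\mathcal E_N\asymp N^{-\frac2{n-1}}$.
3. (*Randomized, nonadaptive*) $\mathcal E_N\asymp N^{-\frac{n+2}{2n}}$.
4. (*Randomized, adaptive*) $\mathcal E_N\asymp N^{-\frac{n+2}{2(n-1)}}\sqrt{\log N}$.

The same orders hold for computing $\rho_{IL}$ in the supremum norm.

The four exponents are distinct in every dimension $n\geq3$.

The closest earlier result is that of Heinrich and Sindambiwe [HS99] on parametric integration. They approximate the integrals of a $C^s$ function over all members of a parallel family of slices. For $s=1,2$ their rates, including the logarithm, are those of Theorems 1.1(2) and 1.2(4). Our problem differs in two ways. The lower bound must hold for the maximum alone, where an adaptive algorithm can try to discard most slices early. Moreover, convex bodies need not be $C^2$, and an edge may lie inside a slice. Such edges are responsible for the different rates in Theorem 1.2(1) and (3).

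The deterministic adaptive lower bounds follow Bakhvalov's classical method [Bak59], and Theorem 1.1(1) is routine. Integration of convex functions over a whole cube is studied in [KNP96]. The exponent $2/(n-1)$ is Dudley's exponent for polytope approximation [Dud74], for which Kamenev [Kam92] developed adaptive methods based on the support function. The exponents $2/n$ and $(n+2)/(2n)$ occur in statistics, in the estimation of a convex subset of $\mathbb R^{n-1}$ and of its volume from uniform points [Gay97, BR16]. Exact algorithms for slicing an explicitly given polytope are in [BDM25]. To our knowledge, the optimal errors for the largest slice had not been determined.

After fixing conventions in Section 2, we prove the lower bounds in Section 3. The examples are balls with one slightly biased slice and lenses with a chipped edge. Section 4 gives three ways of reconstructing a convex body from evaluations. Section 5 adds a Monte Carlo correction, supported in a slab of variable thickness around each slice, and completes the proofs. In Section 6 we show that the output can always be a polyradial body.

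## 2. Starbodies, slices and algorithms

This section records the elementary facts we need and specifies the model of computation.

### 2.1. Gauge functions and slices

Put $m=n-1\ge2$, $S=S^{n-1}$ and $S_u=S\cap u^\perp$. For a set $A$, we write $|A|$ for its volume in the appropriate dimension. Positive constants $c,C$ depend only on $n,r,R$ and may change between occurrences. After a dilation we may assume $r<1<R$.

Extend $\gamma_L$ to $\mathbb R^n$ by positive homogeneity. Starshapedness with respect to $B_r(0)$ is equivalent to $\gamma_L(x+y)\le\gamma_L(x)+|y|/r$ for all $x,y$. Hence $L\in\mathcal L$ exactly when $\gamma_L$ is $1/r$-Lipschitz and $\gamma_L(x)\ge|x|/R$. Polar coordinates give, for $L,L'\in\mathcal L$,
$$\rho_{IL}(u)=\frac1m\int_{S_u}\gamma_L^{-m},\qquad |\rho_{IL}(u)-\rho_{IL'}(u)|\le C\int_{S_u}|\gamma_L-\gamma_{L'}|.\tag{2.1}$$
There is a rotation taking $u$ to $v$ which moves each point of $S$ by at most $|u-v|$. It follows that $\rho_{IL}$ is $C$-Lipschitz on $S$.

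### 2.2. Algorithms

A *deterministic algorithm* evaluates $\rho_L$ at at most $N$ nodes of $S$ and returns a function of the answers. Each node may depend on the previous answers. If none does, the algorithm is *nonadaptive*.

A *randomized algorithm* is a family of deterministic ones indexed by a random seed, such that for each $L$ the nodes and the output are measurable in the seed. It is nonadaptive if all members of the family are. The error of an algorithm $\mathcal A$ on a class is
$$\sup_L\mathbb E\,|\mathcal A(L)-\operatorname{ms}(L)|\qquad\text{or}\qquad\sup_L\mathbb E\,\|\mathcal A(L)-\rho_{IL}\|_\infty,$$
according to the problem. A body in the class is *consistent* if it agrees with all answers obtained so far.

Since $|\sup f-\sup g|\le\|f-g\|_\infty$, it suffices to prove lower bounds for $\operatorname{ms}(L)$ and upper bounds for $\rho_{IL}$. We may assume that $N$ is large, and in upper bounds we may use $CN$ evaluations.

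## 3. Lower bounds for the largest slice

All examples in this section are built from small bumps. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Given a small $h>0$ and $4h$-separated points $z_1,\dots,z_J\in S$, put $\varphi_j(\theta)=\varphi(|\theta-z_j|/h)$.

If $|\tau_j|\le1$ and $s\in\{1,2\}$, then $h^s\sum_j\tau_j\varphi_j$ has norm at most $C$ in $C^s(S)$. A function sufficiently close to $1$ in $C^1(S)$ is the gauge of a body in $\mathcal L$. If it is sufficiently close in $C^2(S)$, the body is convex. Below, $\eta>0$ is a constant small enough for these statements to apply.

### 3.1. Hiding a slice

Let $\{z_j\}$ be a maximal $4h$-separated subset of $S$, so that $J\asymp h^{-m}$. Put
$$J_u=\{j:|\langle z_j,u\rangle|<h\}.$$
Fix $A>0$ and let $b=\sqrt{Ah^{m-1}\log(1/h)}$. Let $\mathbb P_0$ be the uniform distribution on $\tau\in\{-1,1\}^J$. Under $\mathbb P_u$ the signs are again independent, with mean $b$ for $j\in J_u$ and mean zero otherwise.

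The next lemma uses the second moment method familiar from combinatorial testing [ABDL10]. A truncation and an additional moment estimate deal with adaptivity.

**Lemma 3.1.** Let $\nu$ be a probability measure on $S$ with density at most $C_0$. There are $\kappa,h_0>0$, depending only on $n,A,C_0$, with the following property. If $h<h_0$ and a deterministic adaptive procedure reads at most $\kappa h^{-m}$ signs, then the laws of its transcript under $\mathbb P_0$ and $\int\mathbb P_u\,d\nu(u)$ are at total variation distance at most $1/2$.

*Proof.* Constants in this proof may depend on $C_0$. We may assume that no sign is read twice. Take $\kappa$ with $A\kappa^{1/4}\le1/4$ and put $k=\lfloor\kappa^{1/4}h^{1-m}\rfloor$.

Let $Q_0,Q_u$ be the laws of the transcript. Let $Q_u'$ be its law when only the first $k$ signs read from $J_u$ are biased. The density of $Q'_u$ with respect to $Q_0$ is $\Lambda_u=\prod(1+b\tau_j)$, where the product runs over those signs.

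Let $n_{uv}$ be the number of factors common to $\Lambda_u$ and $\Lambda_v$. As the signs are read, $\Lambda_u\Lambda_v(1+b^2)^{-n_{uv}}$ evolves as a $Q_0$-martingale with mean one. Therefore
$$\mathbb E_0\Lambda_u\Lambda_v\le\exp\big(b^2\min\{k,\#(J_u\cap J_v)\}\big).$$

Call $u,v$ *close* if $\min|u\pm v|<\sqrt h$. If they are not close, the two zones of half-width $2h$ around $S_u$ and $S_v$ meet in a set of volume at most $Ch^{3/2}$. Hence $\#(J_u\cap J_v)\le Ch^{3/2-m}$. We obtain, uniformly as $h\to0$,
$$\mathbb E_0\Lambda_u\Lambda_v\le\begin{cases}h^{-1/4}&\text{if $u,v$ are close},\\ 1+o(1)&\text{otherwise}.\end{cases}\tag{3.1}$$
Close pairs have $\nu\times\nu$-measure at most $Ch^{m/2}$. So $\int\Lambda_u\,d\nu$ has mean one and second moment $1+o(1)$. Consequently $\int Q'_u\,d\nu$ is at total variation distance $o(1)$ from $Q_0$.

It remains to remove the truncation. Put $W_j=\int\mathbf 1_{\{j\in J_u\}}\Lambda_u\,d\nu(u)$. The zone $\{u:j\in J_u\}$ has measure at most $Ch$, and its part close to any given point has measure at most $Ch^{(m+1)/2}$. By (3.1) and $m\ge2$,
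$$\mathbb E_0W_j^2\le Ch^2+Ch\cdot h^{(m+1)/2}h^{-1/4}\le Ch^2.$$
Let $n_u$ be the number of signs read from $J_u$. The Cauchy–Schwarz inequality gives
$$\int\mathbb E_{Q'_u}n_u\,d\nu=\mathbb E_0\sum_{j\text{ read}}W_j\le\Big(\kappa h^{-m}\sum_j\mathbb E_0W_j^2\Big)^{1/2}\le C\sqrt\kappa\,h^{1-m}.$$
The laws $Q_u$ and $Q'_u$ agree on transcripts with $n_u\le k$. By Markov's inequality, their $\nu$-averages are at distance at most $C\kappa^{1/4}$. Decreasing $\kappa$ proves the lemma. ∎

**Proposition 3.2.** Let $s=1$ for the class $\mathcal L$ and $s=2$ for the class $\mathcal K$. Every deterministic algorithm for $\operatorname{ms}$, adaptive or not, has error at least $cN^{-s/m}$. Every randomized one has error at least $cN^{-\frac{2s+m-1}{2m}}\sqrt{\log N}$.

*Proof.* For $\tau\in[-1,1]^J$ define $L_\tau$ by $\rho_{L_\tau}^m=1+\eta h^s\sum_j\tau_j\varphi_j$. These bodies lie in the given class, and
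$$\rho_{IL_\tau}(u)=\frac{|S_u|}{m}+\frac{\eta h^s}{m}H_\tau(u),\qquad H_\tau(u)=\sum_j\tau_ja_j(u),\qquad a_j(u)=\int_{S_u}\varphi_j.$$
Here $a_j(u)=0$ for $j\notin J_u$. Also $0\le a_j\le Ch^{m-1}$ and $\sum_ja_j\le C$, so $\sum_ja_j^2\le Ch^{m-1}$. The average of $a_j$ over $S$ is of order $h^m$. An evaluation depends on at most one $\tau_j$.

*Deterministic algorithms.* Choose $h\asymp N^{-1/m}$ with $J\ge2N$, and run the algorithm on the unit ball $L_0$. Put $\tau_j=1$ if $\varphi_j$ vanishes at all nodes, and $\tau_j=0$ otherwise. The algorithm returns the same value on $L_0$ and $L_\tau$. The average of $H_\tau$ is at least $c$, so $\operatorname{ms}(L_\tau)-\operatorname{ms}(L_0)\ge ch^s$.

*Randomized algorithms.* The function $\sum_ja_j$ is bounded by $C$ and has average at least $c$. So there is a constant $c_0>0$ such that $\{u:\sum_ja_j(u)\ge c_0\}$ has volume at least $c$. Let $\nu$ be uniform on this set.

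The function $H_\tau$ is $C/h$-Lipschitz. Hoeffding's inequality and a union bound over an $h^m$-net of $S$ show that, with $\mathbb P_0$-probability $1-o(1)$,
$$\max H_\tau\le C_1\sqrt{h^{m-1}\log(1/h)}.$$
Choose $A$ so that the right side is at most $c_0b/4$.

Under $\mathbb P_u$, for $\nu$-almost every $u$, the variable $H_\tau(u)$ has mean at least $c_0b$ and variance at most $Ch^{m-1}=o(b^2)$. Hence $\max H_\tau\ge c_0b/2$ with probability $1-o(1)$.

Now take $h=(\kappa/N)^{1/m}$ and fix the seed. An estimate of $\operatorname{ms}(L_\tau)$ with error less than $\eta c_0h^sb/(8m)$ distinguishes these two events. By Lemma 3.1, the two error probabilities of any test add up to at least $1/2$. So the mean error under $\frac12\mathbb P_0+\frac12\int\mathbb P_u\,d\nu$ is at least $ch^sb$. Averaging over the seed proves the claim. ∎

### 3.2. Hiding an edge

Along an edge, a cut of depth $h^2$ and diameter $h$ can be seen only from a set of directions of thickness $h^2$. Nonadaptive algorithms cannot aim at such sets.

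**Proposition 3.3.** On $\mathcal K$, every nonadaptive deterministic algorithm for $\operatorname{ms}$ has error at least $cN^{-2/n}$. Every nonadaptive randomized one has error at least $cN^{-(n+2)/(2n)}$.

*Proof.* Now let $\{z_j\}$ be a maximal $4h$-separated subset of the equator $S_{e_n}$, so $J\asymp h^{2-n}$. For $\tau\in\{0,1\}^J$ define on $S$
$$\psi_\tau=\eta h^2\sum_j\tau_j\varphi_j,\qquad\gamma_\tau(\theta)=\max\{1+\eta|\theta_n|,\ 1+\psi_\tau(\theta)\}.$$
This is a maximum of two convex gauges, and it defines a body $K_\tau\in\mathcal K$.

We claim that the equatorial slice is the largest. Write $u=e_n\cos\alpha+v\sin\alpha$ with $v\in S_{e_n}$ and $0<\alpha\le\pi/2$. Let $O$ be the planar rotation taking $e_n$ to $u$. Since $\psi_\tau$ is $Ch$-Lipschitz, every $\theta\in S_{e_n}$ satisfies
$$\gamma_\tau(O\theta)\ge\gamma_\tau(\theta)-Ch\alpha.$$
If $\psi_\tau(\theta)=0$, we have the better bound
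$$\gamma_\tau(O\theta)\ge\gamma_\tau(\theta)+\eta|\langle\theta,v\rangle|\sin\alpha.$$
The open caps of radius $2h$ around the $z_j$ are disjoint, so for small $h$ the second case occurs on at least a third of the equator. The integral of $|\langle\theta,v\rangle|$ over any such set is at least $c$. By (2.1),
$$\rho_{IK_\tau}(u)-\rho_{IK_\tau}(e_n)\le(Ch-c)\alpha<0,$$
which proves the claim. All bumps are congruent, so
$$\operatorname{ms}(K_\tau)=\frac{|S_{e_n}|}m-\omega\sum_j\tau_j,\qquad\omega\asymp h^n.$$

A node with $|\theta_n|\ge h^2$ reveals no coordinate of $\tau$, and any other node reveals at most one. The nodes do not depend on the body. Averaging over rotations, we can therefore rotate the whole family so that the expected number of nodes in the revealing zone is at most $CNh^2$. This is at most $J/4$ if $h=cN^{-1/n}$ with $c$ small.

With probability at least $1/2$ over the seed, at least $J/2$ coordinates then have no influence on the answers. For a deterministic algorithm, setting all of them to $0$ or all to $1$ forces an error of at least $\omega J/4\asymp h^2$.

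For a randomized algorithm, take $\tau$ uniform and condition on such a seed and on the other coordinates. A sum of at least $J/2$ fair Bernoulli variables has mean distance at least $c\sqrt J$ from every constant. The error is therefore at least $c\omega\sqrt J\asymp h^{(n+2)/2}$. ∎

## 4. Reconstruction of convex bodies from evaluations

We now study how well fixed, adaptive and random nodes determine a convex body. The error is measured differently in each case.

### 4.1. Fixed nodes

We use Bronshtein's theorem [Bro76]. For $m\geq2$ and $0<t\le1$, the support functions of the compact convex subsets of a fixed ball in $\mathbb R^m$ have a $t$-net in $C(S^{m-1})$ of cardinality at most $\exp(Ct^{-(m-1)/2})$.

**Proposition 4.1.** There are $N$ nodes such that any $L,L'\in\mathcal K$ which agree at these nodes satisfy $\int_{S_u}|\gamma_L-\gamma_{L'}|\le CN^{-2/n}$ for all $u\in S$.

*Proof.* For each $t\in\{1,\frac12,\frac14,\dots\}$ choose a $t$-net $U_t\subseteq S$ with at most $Ct^{-m}$ points. The restriction of a convex gauge to $v^\perp$ is a support function. So for each $v\in U_t$ there is a family of at most $\exp(Ct^{-(m-1)/2})$ continuous functions on $S_v$ which approximates every difference $\gamma_L-\gamma_{L'}$ within $t$. For $g$ in this family put
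$$Y_g=\{\theta\in S_v:|g(\theta)|>2t\},\qquad Y_g^+=\{\theta\cos\alpha+v\sin\alpha:\theta\in Y_g,\ |\alpha|<rt/2\}.$$
Then $|Y_g^+|\ge ct|Y_g|$.

Draw $N$ independent uniform nodes. The probability that they miss some $Y_g^+$ with $|Y_g|\ge At^{-n/2}/N$ is at most
$$\sum_tCt^{-m}\exp\big((C-cA)t^{-(m-1)/2}\big).$$
This is less than one for a large constant $A$. Fix nodes which meet all such sets.

Suppose $f=\gamma_L-\gamma_{L'}$ vanishes at the nodes. Given $u$ and $t$, take $v\in U_t$ within $t$ of $u$, and take $g$ approximating $f$ on $S_v$. The function $f$ is $2/r$-Lipschitz and $|f|>t$ on $Y_g$. So $f$ has no zero in $Y_g^+$, and hence $|Y_g|<At^{-n/2}/N$. Rotating $S_u$ onto $S_v$ gives
$$\big|\{\theta\in S_u:|f(\theta)|>(3+2/r)t\}\big|\le At^{-n/2}/N.$$
Since $|f|\le1/r$ and $n/2>1$, we conclude that
$$\int_{S_u}|f|\le C\int_0^\infty\min\{1,t^{-n/2}/N\}\,dt\le CN^{-2/n}.\qquad∎$$

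### 4.2. Adaptive nodes

A gauge is determined by its values on the $2n$ facets of $[-1,1]^n$. We treat each facet separately, identifying its affine hull with $\mathbb R^m$ and the facet with $Q=[-1,1]^m$. In these coordinates put
$$g(x)=g_L(x)=\gamma_L(x,1)+|x|^2.$$
A value of $g$ costs one evaluation of $\rho_L$.

Let $g^*$ be the Legendre transform and put $\Delta(x,p)=g(x)+g^*(p)-\langle x,p\rangle\ge0$. Choose a subgradient $p_x$ of $g$ at each $x$. For $x\in Q$ and $0<t\le3/r$ define
$$K(x,t)=\{z:\Delta(x+z,p_x)\le t\},\qquad M(x,t)=K(x,t)\cap-K(x,t),$$
$$P(x,t)=\{p:\Delta(x,p)\le t\}.$$
Since $\Delta(x+z,p_x)\ge|z|^2$, the first two sets are convex bodies contained in $B_{\sqrt t}(0)$. The third lies in $B_C(0)$, because its elements satisfy $\langle p,z\rangle\le g(x+z)-g(x)+t$ for all $z$.

The sets $M(x,t)$ play the role of Macbeath regions. Part (2) of the next lemma is a version for functions of known covering results [ELR70, AFM17]. We include a proof.

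**Lemma 4.2.** For $0<t\le1/r$ the following hold:

1. $|M(x,t)|\,|P(x,t)|\ge ct^m$ for every $x\in Q$.
2. $Q$ is covered by at most $Ct^{-m/2}$ sets $x_j+\frac12M(x_j,3t)$ with $x_j\in Q$.

*Proof.* (1) Write $K=K(x,t)$, $M=M(x,t)$ and $G(z)=\Delta(x+z,p_x)$. By convexity, $t\gamma_K(z)\le\max\{t,G(z)\}$. So every $q\in tK^\circ$ satisfies
$$\Delta(x,p_x+q)=\sup_z\big(\langle q,z\rangle-G(z)\big)\le t,$$
and $|P(x,t)|\ge t^m|K^\circ|$. Next, $M^\circ\subseteq K^\circ-K^\circ$, so the Rogers–Shephard inequality [RS57] gives $|M^\circ|\le\binom{2m}{m}|K^\circ|$. Finally, $|M||M^\circ|\ge c$ by John's theorem.

(2) Consider points $x_j\in Q$ for which the sets $x_j+\frac15M(x_j,t)$ are disjoint. For $z\in M(x_j,t)$ and $p\in P(x_j,t)$,
$$\Delta(x_j+z,p)+\Delta(x_j-z,p)=2\Delta(x_j,p)+\Delta(x_j+z,p_{x_j})+\Delta(x_j-z,p_{x_j})\le4t.$$
So the products $(x_j+\frac15M(x_j,t))\times P(x_j,t)$ are disjoint subsets of
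$$\Omega=\{(x,p):\Delta(x,p)\le4t,\ |x|+|p|\le C\}.$$
Each has volume at least $ct^m$, by (1).

To bound $|\Omega|$, use the identity
$$\Delta(x,p')+\Delta(x',p)=\Delta(x,p)+\Delta(x',p')+\langle x-x',p-p'\rangle.$$
It shows that two points of $\Omega$ with $x+p=x'+p'$ satisfy $|x-x'|^2\le8t$. Integrating in the coordinates $(x,x+p)$ gives $|\Omega|\le Ct^{m/2}$. Thus there are at most $Ct^{-m/2}$ points $x_j$. Take a maximal such family.

Given $y\in Q$, maximality provides $x=x_j$, $a\in M(x,t)$ and $b\in M(y,t)$ with $x+a/5=y+b/5$. The affine function $\Delta(\cdot,p_x)-\Delta(\cdot,p_y)$ is at least $-t$ at $y\pm b$ and at most $t$ at $y+b/5$. It is therefore at most $4t$ at $y\pm b$, so $\Delta(y\pm b,p_x)\le5t$.

Put $z=y-x$. The midpoint of $y-b$ and $x+a$ is $x+3z$. The midpoint of $y+b$ and $x-a$ is $x-2z$. By convexity both $3z$ and $-2z$ lie in $K(x,3t)$. Hence $2z\in M(x,3t)$. ∎

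**Proposition 4.3.** There is a deterministic adaptive algorithm which, given $L\in\mathcal K$, makes at most $CN$ evaluations and returns $\widetilde L\in\mathcal K$ with $|\gamma_L-\gamma_{\widetilde L}|\le N^{-2/m}$ on $S$.

*Proof.* Suppose that any two consistent gauges differ by at most $t$ on $S$. Initially this holds with $t=1/r$. Choose a consistent body and apply Lemma 4.2(2) to it on each facet. Write $M_j=M(x_j,3t)$.

On $x_j+M_j$, the functions $g_{L'}$ of all consistent bodies $L'$ are within $Ct$ of one affine function $\ell_j$. Being convex, $g_{L'}-\ell_j$ is then $Ct$-Lipschitz on $x_j+\frac12M_j$ for the norm with unit ball $M_j$. Evaluate at a $c$-net of $x_j+\frac12M_j$ in this norm. Such a net can be chosen with at most $C$ points.

If $c$ is small, any two gauges which remain consistent differ by at most $t/2$ on the facets, and hence on $S$. Halving $t$ has cost at most $Ct^{-m/2}$ evaluations. Repeat until $t\le N^{-2/m}$, sum the geometric series, and return a consistent body. ∎

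### 4.3. Random nodes

With random nodes, we control the volume of the set where the error is large.

**Proposition 4.4.** Evaluate $L\in\mathcal K$ at $N$ independent uniform nodes, and let $\underline\gamma$ be the pointwise infimum of the gauges of all consistent bodies in $\mathcal K$. Then $\underline\gamma$ is the gauge of a body in $\mathcal L$, it satisfies $\underline\gamma\le\gamma_L$, and for all $t>0$
$$\mathbb E\,\big|\{\theta\in S:\gamma_L(\theta)-\underline\gamma(\theta)>t\}\big|\le CN^{-2}t^{-m}.$$

*Proof.* The conditions describing $\mathcal L$ in Section 2.1 are preserved by infima. By compactness of $\mathcal K$, the infimum is lower semicontinuous in the data, and hence measurable. For the estimate we may assume $t\le1/r$ and work on one facet, with $g=g_L$.

The sets $\Sigma_p=\{x:\Delta(x,p)\le t\}$ are convex bodies of diameter at most $2\sqrt t$. For $x\in Q$ put $V(x)=\sup\{|\Sigma_p|:x\in\Sigma_p\}$, and let $Y_v=\{x\in Q:V(x)\le v\}$.

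If $x\in Y_v$, then $|M(x,t)|\le|\Sigma_{p_x}|\le v$, so $|P(x,t)|\ge ct^m/v$ by Lemma 4.2(1). If $\Sigma_p$ meets $Y_v$, then $|\Sigma_p|\le v$ and $|p|\le C$. Fubini's theorem gives
$$\frac{ct^m}{v}|Y_v|\le\int_{Y_v}|P(x,t)|\,dx=\int|Y_v\cap\Sigma_p|\,dp\le Cv.\tag{4.1}$$

Now fix $x\in Q$ and choose $\Sigma_p\ni x$ with $|\Sigma_p|\ge V(x)/2$. By John's theorem there are affine coordinates in which $B_1(0)\subseteq\Sigma_p\subseteq B_m(0)$. The nodes, projected radially to the hyperplane of the facet, have density bounded below on bounded sets. So, except with probability $Ce^{-cNV(x)}$, those in $B_1(0)$ form a $\frac14$-net of it.

In that case their convex hull contains $B_{3/4}(0)$, and one of them, $y$, satisfies $|y|\le\frac14$. The point $y'=y+(y-x)/(4m)$ lies in $B_{3/4}(0)$.

The affine function $\ell=g-\Delta(\cdot,p)$ satisfies $0\le g-\ell\le t$ on $\Sigma_p$. For any consistent $L'$, the convex function $H=g_{L'}-\ell$ therefore has $H(y)\ge0$ and $H(y')\le t$. Since $(4m+1)y=4my'+x$, we get $H(x)\ge-4mt$. Thus $g_{L'}(x)\ge g(x)-(4m+1)t$ for all consistent $L'$.

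By (4.1), the expected volume of the set of $x\in Q$ where this fails is at most
$$C\int_Qe^{-cNV(x)}dx\le C\int_0^\infty Ne^{-cNv}v^2t^{-m}\,dv\le CN^{-2}t^{-m}.$$
Rescaling $t$ and projecting the facets to $S$ completes the proof. ∎

## 5. Computation of slices via random corrections

In this section we improve a first approximation $\widetilde L\in\mathcal L$ by estimating $\rho_{IL}-\rho_{I\widetilde L}$ with fresh random nodes. Subtracting an approximation before sampling is classical [Bak59, HS99]. The work lies in making one sample serve all slices, including those which contain an edge.

### 5.1. The estimator

Fix $\Phi\in C_c^\infty((1,2))$ with $m\int\Phi(s)s^{m-1}ds=1$, and put $F=\Phi\circ\gamma_L-\Phi\circ\gamma_{\widetilde L}$. The function $F$ is $C$-Lipschitz, is supported in $B_{2R}(0)$, and satisfies $|F|\le C|\gamma_L-\gamma_{\widetilde L}|$. By polar coordinates,
$$\rho_{IL}(u)=\rho_{I\widetilde L}(u)+\int_{u^\perp}F.$$

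A *thickness* is a $\frac12$-Lipschitz function $w\ge0$ on $\mathbb R^n$ such that $|F|\le Cw$ and such that $w(x)$ can be computed from $x$, $\widetilde L$ and $\gamma_L(x)$. Given a thickness, define
$$F_u(x)=F(x)\Big(1-\frac{|\langle x,u\rangle|}{w(x)}\Big)_+,$$
with $F_u=0$ where $w=0$. Then $F_u=F$ on $u^\perp$. Almost everywhere on $\{w>0\}$,
$$|\nabla F_u|\le|\nabla F|+2|F|/w.\tag{5.1}$$
In particular, $F_u$ is $C$-Lipschitz.

Put $\delta=N^{-2}$, $D=B_{2R+1}(0)$, $\bar w=w+2\delta$, and
$$f_u(x)=-\mathbf 1_{\{\langle x,u\rangle>0\}}\sum_{i=1}^nu_i\frac{F_u(x+\delta e_i)-F_u(x)}\delta.$$
For a given $x$, the same $n+1$ evaluations determine $f_u(x)$ for all $u$.

**Lemma 5.1.** The function $f_u$ vanishes outside $T_u=\{x\in D:0<\langle x,u\rangle<\bar w(x)\}$, and
$$\Big|\int f_u-\int_{u^\perp}F\Big|\le C\delta,\qquad\int_{T_u}\frac{dx}{\bar w(x)}\le C.$$

*Proof.* The first claim follows from the Lipschitz bound on $w$.

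The function $a(s)=\int_{u^\perp+su}F_u$ is $C$-Lipschitz. Translating each term of $f_u$ gives
$$\int f_u=\sum_i\frac{u_i}{\delta}\int_0^{\delta u_i}a(s)\,ds=a(0)+O(\delta).$$

Finally, let $x=y+su\in T_u$ with $y\in u^\perp$. From $s<\bar w(x)$ and $|\bar w(x)-\bar w(y)|\le s/2$ we get $s<2\bar w(y)$ and $\bar w(x)\ge\frac23\bar w(y)$. So each line parallel to $u$ contributes at most $3$ to the last integral. ∎

Let $\pi$ be a probability measure on $D$ with a positive density $q$, which may depend on $\widetilde L$. Draw independent points $X_1,\dots,X_N$ from $\pi$. For $u$ in a finite $\delta$-net $U\subseteq S$ return
$$\widehat\rho(u)=\rho_{I\widetilde L}(u)+\frac1N\sum_{k=1}^N\frac{f_u(X_k)}{q(X_k)}.$$
At other points of $S$ use the value at a nearest point of $U$. For a Borel set $A\subseteq D$ put
$$Z(A)=\max_{u\in U}\Big|\frac1N\sum_k\frac{f_u(X_k)\mathbf 1_A(X_k)}{q(X_k)}-\int_Af_u\Big|.$$
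This quantity is subadditive over disjoint sets. By Lemma 5.1 and the Lipschitz continuity of $\rho_{IL}$,
$$\|\widehat\rho-\rho_{IL}\|_\infty\le Z(D)+C\delta.\tag{5.2}$$

We use the following maximal inequality, which is [CCK14, Corollary 5.1] combined with [VW96, Theorem 2.6.7]. Let $\mathcal G$ be a finite family of measurable functions whose subgraphs have VC dimension at most $V$. Suppose that $|g|\le G$ and $\mathbb Eg^2\le\sigma^2\le\mathbb EG^2$ for all $g\in\mathcal G$, where $\sigma>0$. With $\lambda=\log(2\mathbb EG^2/\sigma^2)$,
$$\mathbb E\max_{g\in\mathcal G}\Big|\frac1N\sum_kg(X_k)-\mathbb Eg\Big|\le C_V\Big(\sigma\sqrt{\frac\lambda N}+\|G\|_\infty\frac\lambda N\Big).\tag{5.3}$$

**Lemma 5.2.** Fix $L$ and $\widetilde L$. Suppose that $|f_u|\le\beta q$ on $D$, that $\pi(A)\le a$, and that $\pi(A\cap T_u)\le v$ for all $u$, where $0<v\le a\le1$. Then
$$\mathbb EZ(A)\le C\beta\Big(\sqrt{\frac{v\log(2a/v)}N}+\frac{\log(2a/v)}N\Big).$$

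*Proof.* The value $f_u(x)\mathbf 1_A(x)/q(x)$ is a semialgebraic function of $u$ and of the following data: $x$, $\delta$, $\mathbf 1_A(x)/q(x)$, and the values of $F$ and $w$ at $x,x+\delta e_1,\dots,x+\delta e_n$. This semialgebraic function depends only on $n$. Semialgebraic families have finite VC dimension [SY89], so $V\le C$.

Apply (5.3) with $\sigma^2=\beta^2v$ and $G=\beta\max\{\mathbf 1_A,\sqrt a\}$, noting that $\beta^2a\le\mathbb EG^2\le2\beta^2a$. ∎

### 5.2. Proofs of the main theorems

*Proof of Theorem 1.1.* The lower bounds are Proposition 3.2 with $s=1$.

Put $h=N^{-1/m}$, evaluate at an $h$-net of $S$ with at most $CN$ points, and choose a consistent $\widetilde L\in\mathcal L$. Then $|\gamma_L-\gamma_{\widetilde L}|\le2h/r$ on $S$, and (2.1) proves (1).

For (2), take $w\equiv h$ and let $\pi$ be uniform. Lemma 5.2 applies with $A=D$, $a=1$, $v=Ch$ and $\beta=C$. Since $Nh\ge\sqrt N$, inequality (5.2) bounds the expected error by $C\sqrt{h\log N/N}$, which is the claimed rate. Both algorithms are nonadaptive. ∎

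*Proof of Theorem 1.2.* The lower bounds are Proposition 3.3 and Proposition 3.2 with $s=2$. The upper bounds in (1) and (2) follow from (2.1) and Propositions 4.1 and 4.3, by returning the intersection body of a consistent convex body.

*Upper bound in (3).* Let $\widetilde L$ have the gauge $\underline\gamma$ of Proposition 4.4. Take $w=c|F|$ with $c$ small, and let $\pi$ be uniform. No node depends on any answer, and we may take $\beta=C$. Put $\varepsilon=N^{-2/n}$. With expectation over the first set of nodes, Proposition 4.4 gives
$$\mathbb E\,\pi\{|F|>t\}\le CN^{-2}t^{-m}=Ct(\varepsilon/t)^n.\tag{5.4}$$

Let $t_j=2^{-j}\varepsilon$, and let $j_0$ be the first index with $t_{j_0}\le1/N$. Partition $D$ into
$$A_0=\{|F|>\varepsilon\},\qquad A_j=\{t_j<|F|\le2t_j\}\quad(1\le j\le j_0),\qquad A_*=\{|F|\le t_{j_0}\}.$$
We apply Lemma 5.2 to each part conditionally on the first set of nodes, and then use Jensen's inequality.

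For $A_0$ take $a=v=\pi(A_0)$; if this is zero there is no contribution. By (5.4),
$$\mathbb EZ(A_0)\le C\big(\sqrt{\varepsilon/N}+1/N\big).$$

For $1\le j\le j_0$, the set $A_j\cap T_u$ lies in a slab of width $Ct_j$. Take $v=Ct_j$ and $a=\max\{v,\pi(A_j)\}$. By (5.4), $\mathbb E(a/v)\le C2^{jn}$, so $\mathbb E\log(2a/v)\le Cj$. Therefore
$$\mathbb EZ(A_j)\le C\big(\sqrt{j2^{-j}\varepsilon/N}+j/N\big).$$

For $A_*$ take $v=C/N$ and $a=1$, which gives $\mathbb EZ(A_*)\le C(\log N)/N$.

Summing, we obtain $\mathbb EZ(D)\le C\sqrt{\varepsilon/N}+C(\log N)^2/N$. As $n\ge3$, this is at most $CN^{-1/2-1/n}$, and (5.2) proves (3).

*Upper bound in (4).* Put $h=N^{-1/m}$ and take $\widetilde L$ from Proposition 4.3, so that $|F|\le Ch^2$. For $x\in\mathbb R^n$, let $\varrho(x)$ be the supremum of the radii $s\le h$ such that $\gamma_{\widetilde L}$ is within $h^2$ of an affine function on $B_s(x)$. The function $\varrho$ is $1$-Lipschitz and $\varrho\ge rh^2\ge4\delta$. So $w=\varrho/2$ is a thickness, and $\bar w\le\varrho$.

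Let $x\in D$. On $B_{3\varrho(x)/4}(x)$, the convex functions $\gamma_L$ and $\gamma_{\widetilde L}$ are within $Ch^2$ of the same affine function. Their difference is therefore $Ch^2/\varrho(x)$-Lipschitz on $B_{\varrho(x)/2}(x)$. The same holds for $F$ by the chain rule, and for $F_u$ by (5.1). Hence
$$|f_u(x)|\le Ch^2/\varrho(x).\tag{5.5}$$

We claim that $I=\int_Ddx/\varrho(x)$ is of order $1/h$. The lower bound follows from $\varrho\le h$.

For the upper bound, suppose $\varrho(x)<s\le h$, and subtract from $\gamma_{\widetilde L}$ a supporting affine function at $x$. The result is nonnegative and convex, and exceeds $h^2$ somewhere in $B_s(x)$. It then exceeds $h^2$ at one of the points $x\pm\sqrt n\,se_i$, whose convex hull contains that ball. Thus
$$\sum_{i=1}^n\big[\gamma_{\widetilde L}(x+\sqrt n\,se_i)+\gamma_{\widetilde L}(x-\sqrt n\,se_i)-2\gamma_{\widetilde L}(x)\big]>h^2.$$
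Each summand is nonnegative. Its integral along a line parallel to $e_i$ is $ns^2$ times the total variation of the slope, so it is at most $2ns^2/r$. Markov's inequality gives $|\{x\in D:\varrho(x)<s\}|\le Cs^2/h^2$. Consequently
$$I=\frac{|D|}h+\int_0^h|\{x\in D:\varrho(x)<s\}|\,\frac{ds}{s^2}\le\frac Ch.$$

Now sample with density $q=1/(I\varrho)$. By (5.5) we may take $\beta=Ch$. By Lemma 5.1, $\pi(T_u)\le C/I\le Ch$. Lemma 5.2 with $A=D$, together with (5.2), bounds the expected error by
$$Ch\sqrt{\frac{h\log N}N}=CN^{-\frac{n+2}{2(n-1)}}\sqrt{\log N}.\qquad∎$$

## 6. Consequences and examples

The improved rates are compatible with the polynomial representation of [MMV25].

**Corollary 6.1.** In each case of Theorems 1.1 and 1.2, the optimal order for approximating $\rho_{IL}$ is attained by an algorithm whose output is the radial function of a polyradial body of degree $O(1/\mathcal E_N)$.

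*Proof.* Let $C_1$ be a Lipschitz constant and $c_1>0$ a lower bound valid for all the functions $\rho_{IL}$. Given estimates $\widehat\rho$ on the $\delta$-net $U$, put
$$\rho^*(u)=\max\Big\{c_1,\ \min_{v\in U}\big(\widehat\rho(v)+C_1|u-v|\big)\Big\}.$$
This function is positive and $C_1$-Lipschitz. Its uniform error exceeds the largest error on $U$ by at most $2C_1\delta$. By [MMV25, Theorem 1.1(2)], it is within $C/d$ of the radial function of a polyradial body of degree at most $d$. No further evaluations are needed. ∎

**Example 6.2.** Apart from the logarithmic factors in the theorems, accuracy $\varepsilon$ requires on the order of $\varepsilon^{-p}$ evaluations, with $p$ as follows.

| Class and algorithm | $p$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
| Starshaped, deterministic | $n-1$ | $2$ | $3$ | $4$ |
| Starshaped, randomized | $2(n-1)/n$ | $4/3$ | $3/2$ | $8/5$ |
| Convex, deterministic, nonadaptive | $n/2$ | $3/2$ | $2$ | $5/2$ |
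| Convex, deterministic, adaptive | $(n-1)/2$ | $1$ | $3/2$ | $2$ |
| Convex, randomized, nonadaptive | $2n/(n+2)$ | $6/5$ | $4/3$ | $10/7$ |
| Convex, randomized, adaptive | $2(n-1)/(n+2)$ | $4/5$ | $1$ | $8/7$ |

For convex bodies in $\mathbb R^3$, adaptivity alone gains more than randomization alone. In every higher dimension the order is reversed.

**Remark 6.3.** The constants depend on $n,r,R$, so these results do not address growing dimension. The randomized algorithms use difference quotients and rely on accurate evaluations. We have not estimated the arithmetic cost of finding consistent bodies.
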